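# The Price of Redundant Inequalities in Following the Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical bound of $O(\sqrt m\,L)$ interior point iterations for reducing the duality gap by a factor $e^L$ charges for all $m$ inequalities, whether or not they shape the feasible polytope. We determine the true dependence on $m$ for a given polytope. If the polytope has dimension $d$ and $n$ facets, and $L\ge1$, the Mizuno–Todd–Ye predictor-corrector method, started near the central path, needs at most $n^{O(d)}(m^{1/4}L^{3/4}+L)$ iterations, wherever the redundant inequalities lie. Conversely, for every polytope, every nonconstant objective, and $m$ at least a constant times $n^2L$, some representation and starting point force $\Omega(m^{1/4}L^{3/4})$ iterations. For a Taylor predictor of fixed order $p$, the same statements hold with $L(m/L)^{1/(2p+2)}$ and constants that depend on $p$. With order $\lceil\ln m\rceil$, only $(n\ln m)^{O(d)}L$ iterations are needed. Because of the factor $n^{O(d)}$, the upper bounds improve on the classical one only for heavily redundant representations. The proof deforms the central path along the repelling path of the facet inequalities and controls its continuation to complex parameters.

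**Keywords:** linear programming, interior point methods, central path, redundancy, prime representation, repelling path, predictor-corrector method

## 1 Introduction

Following Karmarkar's algorithm [8], Renegar [15] showed that a linear program with $m$ inequalities can be solved by tracking the central path, with $O(\sqrt m\,L)$ Newton steps reducing the gap by a factor $e^L$. The predictor-corrector method of Mizuno, Todd and Ye [10] takes the longest step that a neighborhood of the path allows, but it has the same worst-case guarantee.

The central path depends on the inequalities and not only on the polytope they describe. Caron, Greenberg and Holder [2] made this dependence their subject. They showed that repeating a set of inequalities moves the analytic center along a *repelling path*. When the facet inequalities are repeated, this path ends at the *prime analytic center*, which is determined by the polytope alone. They also asked whether dropping redundancies might accelerate a path-following algorithm. We study the quantitative form of that question: given a polytope, how many iterations can a description by $m$ inequalities force?

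The known examples suggest that the answer is about $\sqrt m$. Deza, Nematollahi, Peyghami and Terlaky [5] used redundant inequalities to bend the central path past every vertex of a Klee–Minty cube. Refinements nearly attain the classical bound [6], and Mut and Terlaky [13] reach the exponent $1/2-\varepsilon$ for a variant of the predictor-corrector method. In these constructions, however, the dimension grows with $m$, so the effect of the description is mixed with that of the shape.

In the other direction, Sonnevend, Stoer and Zhao [16] estimated the iteration count by a curvature integral and obtained exponents such as $1/4$ and $3/8$ for particular classes of problems. The exponent $1/4$ also appears in the heuristic analysis of [10]. Bounds independent of $L$ are known [1, 4, 12], but they grow faster than $\sqrt m$. Lee and Sidford [9] need only about $\sqrt d\,L$ iterations, up to logarithms, but they abandon the logarithmic barrier for an adaptively weighted one. For the classical method, we know of no earlier exponent below $1/2$ that holds for arbitrary representations of a given polytope.

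We show that the exponent is exactly $1/4$. More generally, fix a polytope, a nonconstant objective and a predictor order $p$. For $L\ge1$ and $m\ge C_pn^2L$, the worst-case iteration count over all representations and well-centered starting points has order

$$L\,(m/L)^{1/(2p+2)},$$

with no logarithmic factors. The upper bound carries the factor $n^{C_pd}$, where $d$ is the dimension, $n$ is the number of facets, and $C_p$ depends only on $p$. The lower bound applies to every path of polynomial arcs of degree $p$ in the method's neighborhood. A prime representation needs $O(\sqrt n\,L)$ iterations, so these bounds determine, for a fixed polytope, the most that dropping redundancies can save.

Behind the upper bound is a geometric fact. Over one unit of $L$, the central path of any representation has length at most $(n\ln m)^{O(d)}$ in a metric that depends only on the polytope. The path is also analytic on correspondingly large complex discs, which is why a predictor of order $\lceil\ln m\rceil$ needs only polylogarithmically many iterations per unit of $L$.

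Section 2 fixes notation. Section 3 continues weighted central paths to complex parameters. Section 4 shows that most slacks are, most of the time, nearly constant or nearly proportional to the gap. It uses the maximal slack functions and the idea of polarization from [1]. Section 5 proves the geometric fact, borrowing from Yomdin [17] the technique of covering an algebraic curve by discs that avoid its singularities. Section 6 proves the upper bounds, using the repelling path of [2] to remove the logarithms. Section 7 gives the lower bound, and we close with open questions.

## 2 Terms and Concepts

Let $\mathcal P$ be a polytope of dimension $d\ge1$ with $n$ facets, so $n>d$. Separating the implied equalities and passing to coordinates on the affine hull, as in [2, §5], affects neither the central path nor the algorithms below. We therefore take $\mathcal P=\{x\in\mathbb R^d:Bx\le b\}$, where $B$ has $m$ rows and $s(x)=b-Bx$ is positive in the interior. Rows may be repeated. The set $I$ contains one index for each facet, so it indexes a prime representation.

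Operations on vectors are coordinatewise, and $\mathbf 1$ is the vector of ones. A *pattern* is a vector $\sigma\in\{0,1\}^m$. For positive weights $w$ we write $\|v\|_w^2=\sum_iw_i|v_i|^2$. Numerical subscripts denote the usual unweighted norms. The symbols $C$ and $C_p$ denote constants that are absolute or depend only on $p$, and they may change from line to line.

**Lemma 2.1** *There are $\lambda_{ij}\ge0$ such that $s_i=\sum_{j\in I}\lambda_{ij}s_j$ for every $i$. Hence, for interior $x,x'$ and $h\in\mathbb C^d$, each of $s_i(x')/s_i(x)$ and $B_ih/s_i(x)$ is a convex combination of the corresponding quantities indexed by $I$.*

**Proof:** Farkas' lemma gives such an expression with an added nonnegative constant. Since $\mathcal P$ is bounded, a positive combination of the facet slacks is a positive constant, so the added term can be absorbed. The convex coefficients are $\lambda_{ij}s_j(x)/s_i(x)$. ■

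We minimize $cx$ over $\mathcal P$, and $z^*$ is the optimal value. The *$w$-path* consists of the minimizers $x(t)$ of $e^tcx-\sum_iw_i\ln s_i(x)$, and we call $t$ the *time*. With $s(t)=s(x(t))$, it is characterized by

$$e^tc+\sum_iw_iB_i/s_i(t)=0.\tag{1}$$

The vector $y(t)=e^{-t}w/s(t)$ is dual feasible, meaning $y\ge0$ and $yB=-c$. Thus $cx(t)-z^*\le e^{-t}\sum_iw_i$. The central path is the $\mathbf 1$-path. Dividing $w$ and $c$ by the same positive number does not change $x(t)$.

At a given time let $W=\{Bh/s:h\in\mathbb C^d\}$, and let $\Pi$ be the orthogonal projection onto $W$ for the norm $\|\cdot\|_w$. By Lemma 2.1,

$$\|v\|_\infty=\max_{j\in I}|v_j|\quad\text{for }v\in W.\tag{2}$$

The *rates* of the slacks are $u=-\frac{d}{dt}\ln s$. They lie in $W$, and differentiating (1) gives $u=\Pi\mathbf 1$. In particular, $\sum_iw_iu_i^2=\sum_iw_iu_i$. For any pattern, $u-\sigma=\Pi(\mathbf 1-\sigma)-(\mathrm{Id}-\Pi)\sigma$, and therefore

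$$\|u-\sigma\|_w^2=\sum_iw_i(1-2\sigma_i)(u_i-\sigma_i)\le\sum_iw_i.\tag{3}$$

For $k\ge1$, let $w^k$ equal $k$ on $I$ and $1$ elsewhere. At a fixed time, increasing $k$ traces the repelling path of the facet inequalities, with the objective as an extra linear term.

A strictly feasible pair $(x,y)$ has parameter $\mu=\frac1m\sum_iy_is_i$. It belongs to $\mathcal N(\beta)$ if $w=ys/\mu$ satisfies $\|w-\mathbf 1\|_2\le\beta$. The pair lies on the $w$-path at time $t=-\ln\mu$. Parameterize that path by $\tau$, so that the parameter is $\mu\tau$ and the time is $t-\ln\tau$.

**Definition.** An iteration of the *order-$p$ method* starts in $\mathcal N(1/4)$. The predictor replaces $(x,y)$ along the $w$-path by its Taylor polynomial of degree $p$ at $\tau=1$. It decreases $\tau$ for as long as this arc stays in $\mathcal N(1/2)$, and the method stops if $\tau$ reaches $0$. The corrector takes one Newton step towards the central point with the same parameter.

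The corrector preserves $\mu$ and maps $\mathcal N(1/2)$ into $\mathcal N(1/4)$ [10]. For $p=1$ this is the Mizuno–Todd–Ye method. Power series predictors go back to [11], and all $p$ coefficients come from one matrix factorization.

The Taylor arc satisfies the linear feasibility equations. Its parameter is exactly $\mu\tau$, because the gap $yb+cx$ is linear. Write the slacks on the $w$-path as $s(t)(\mathbf 1+\eta(\tau))$. Let $\operatorname{err}(\tau)$ be the product of the degree $p$ Taylor polynomials of $\mathbf 1+\eta$ and $\tau/(\mathbf 1+\eta)$, minus $\tau\mathbf 1$. The complementary products on the arc are $\mu w(\tau\mathbf 1+\operatorname{err})$. Hence the predictor reaches $\tau_0\ge1/2$ provided that

$$\|\operatorname{err}(\tau)\|_2\le1/10\quad\text{for }\tau_0\le\tau\le1.\tag{4}$$

For example, if $p=1$ and the pair is central, then $\operatorname{err}=(\tau-1)^2u(\mathbf 1-u)$. If all rates are near $1/2$, the step has order $m^{-1/4}$. A single rate of order $\sqrt m$ reduces it to order $m^{-1/2}$. We shall see that, for a fixed polytope, the second situation cannot last.

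## 3 Complex Continuation of Weighted Paths

Fix weights $\omega$ with $\omega_j\ge1/4$ on $I$, a pattern $\sigma$, and a base time $t^\circ$. Take $W$, $\Pi$ and $r=u-\sigma$ at $t^\circ$. By (1), the slack vector $s(t^\circ)(\mathbf 1+\eta)$, with real $\eta\in W$ and $\eta>-\mathbf 1$, is the point of the $\omega$-path at time $t^\circ-\ln\tau$ exactly when

$$\Pi\Big(\mathbf 1-\frac{\tau}{\mathbf 1+\eta}\Big)=0.\tag{5}$$

**Definition.** For $0<R\le1/20$, the path is *$R$-regular at $t^\circ$* if $\eta(\tau)$ extends holomorphically to the disc $|\tau-1|<R$ with $\|\eta\|_\infty\le1/20$.

By the identity theorem, the extension lies in $W$ and satisfies (5).

We rewrite (5) in the variable $z=\eta+(1-\tau)\sigma$, which ranges over $A_\tau=W+(1-\tau)\sigma$. For $D\in\{1,2,\dots,\infty\}$ define

$$\psi_i^D(z)=\begin{cases}z_i+\tau\sum_{l=1}^D(-z_i)^l,&\sigma_i=0,\\[2pt] z_i+\sum_{l=1}^D(-z_i/\tau)^l,&\sigma_i=1,\end{cases}\qquad T^D(z)=(\tau-1)r+\Pi\psi^D(z).$$

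The values of $T^D$ lie in $A_\tau$. Let $\mathcal D=\{z\in\mathbb C^m:\|z\|_\infty\le1/10\}$.

**Lemma 3.1** *Let $|\tau-1|\le1/20$.*

1. *$T^D$ is $\frac12$-Lipschitz on $\mathcal D$ for $\|\cdot\|_\omega$. It has at most one fixed point there, and that point satisfies $\|z\|_\omega\le2|\tau-1|\,\|r\|_\omega$.*
2. *Suppose $z\in A_\tau$, $\|z\|_\infty\le1/20$, and $\|T^Dz-z\|_\omega\le\varrho\le1/100$. Then $T^D$ has a fixed point $z'$ in the interior of $\mathcal D$, with $\|z'-z\|_\omega\le2\varrho$ and $\|z'-z\|_\infty\le4\varrho$. Such fixed points depend holomorphically on $\tau$.*
3. *$\|T^Dz-T^\infty z\|_\omega\le2\cdot9^{-D}\|z\|_\omega$ on $\mathcal D$.*
4. *For $z\in A_\tau\cap\mathcal D$, the vector $z-T^\infty z$ equals the left side of (5).*

**Proof:** Summing the series gives $|\partial\psi_i^D/\partial z_i|\le1/2$ and $|\psi_i^D-\psi_i^\infty|\le2\cdot9^{-D}|z_i|$ on $\mathcal D$. Since $\psi^D(0)=0$ and $\Pi$ has norm one, parts 1 and 3 follow.

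For part 2, (2) gives $\|v\|_\infty\le2\|v\|_\omega$ on $W$. So the ball of radius $2\varrho$ about $z$ in $A_\tau$ lies in the interior of $\mathcal D$, and $T^D$ maps it into itself. The derivative of $z-T^Dz$ is invertible, so the implicit function theorem and uniqueness give holomorphy.

For part 4, we have $z-T^\infty z\in W$ and $\Pi r=\Pi(\mathbf 1-\sigma)$. Hence

$$z-T^\infty z=\Pi\big(z-\psi^\infty(z)-(\tau-1)(\mathbf 1-\sigma)\big).$$

For either value of $\sigma_i$, coordinate $i$ of the projected vector is $1-\tau/(1+\eta_i)$. ■

The next lemma transfers regularity between nearby weights. It serves both for steps along the repelling path and for iterates that are not exactly central.

**Lemma 3.2** *There is an absolute $a_1\in(0,1)$ with the following property. Suppose $\omega=1$ on $I$, and $\omega'/\omega-\mathbf 1$ has norm at most $1/4$ in both $\|\cdot\|_\infty$ and $\|\cdot\|_\omega$. If the $\omega$-path is $R$-regular at $t$, then the $\omega'$-path is $a_1R$-regular at $t$. On the smaller disc, $f=\ln(\mathbf 1+\eta')-\ln(\mathbf 1+\eta)$ satisfies $\|f\|_\infty\le1$ and $\|f\|_\omega\le1$.*

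**Proof:** Primes refer to the $\omega'$-path. Let $q=s(t)/s'(t)$. Applying the two equations (1) to $x(t)-x'(t)$ gives

$$S:=\sum_i\omega_i\frac{(q_i-1)^2}{q_i}=\sum_i(\omega'_i-\omega_i)(1-q_i)\le\tfrac14\|q-\mathbf 1\|_\omega\le\tfrac14\sqrt{q_{\max}S}.$$

Thus $S\le q_{\max}/16$. The extreme coordinates of $q$ occur in $I$, so $(q_{\max}-1)^2/q_{\max}\le q_{\max}/16$. It follows in turn that $q_{\max}\le4/3$, $S\le1/12$, $q_{\min}\ge3/4$, and $\|q-\mathbf 1\|_\omega\le1/3$.

Put $\chi=|\tau-1|/R$ and $F(v)=\mathbf 1-\tau/(\mathbf 1+v)$. Schwarz's lemma gives $\|\eta\|_\infty\le\chi/20$. We have $W'=qW$, so $q\eta\in W'$. By (5), the vector $\frac{\omega}{\omega'q}F(\eta)$ is $\omega'$-orthogonal to $W'$. Therefore

$$\|\Pi'F(q\eta)\|_{\omega'}\le\Big\|F(q\eta)-\frac{\omega}{\omega'q}F(\eta)\Big\|_{\omega'}\le C\chi\big(\|q-\mathbf 1\|_\omega+\|\omega'/\omega-\mathbf 1\|_\omega\big)\le C\chi.$$

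For small $\chi$, Lemma 3.1 with $\sigma=0$ gives a holomorphic solution $\eta'$ within $C\chi$ of $q\eta$ in both norms. By uniqueness it continues the $\omega'$-path. Hence $\|\eta'\|_\infty\le C\chi$ and $\|\eta'-\eta\|_\omega\le C\chi$. Restricting to $\chi<a_1$ for a small $a_1$ proves the lemma. ■

## 4 Transient Behavior of the Slacks

Where the rates form a pattern, the primal-dual path is straight. We bound the total deviation from patterns by a quantity that does not grow with the length of the time interval.

**Lemma 4.1** *Let $J_1,\dots,J_L$ be consecutive closed unit intervals of time. There are patterns $\sigma^1,\dots,\sigma^L$ such that, for all weights with $\sum_iw_i\le2m$, the rates of the $w$-path satisfy*

$$\sum_{\nu=1}^L\int_{J_\nu}\|u-\sigma^\nu\|_w^2\,dt\le2m\,n^d(7+2\ln n).$$

**Proof:** Let $V\le n^d$ be the number of vertices of $\mathcal P$. For $j\in I$ and $g\ge0$, put

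$$\varphi_j(g)=\max\{s_j(x):x\in\mathcal P,\ cx-z^*\le g\}.$$

This function is nonnegative, nondecreasing, concave and piecewise affine. It breaks only at values of $cx-z^*$ at vertices. Set $g=2me^{-t}$ and

$$\hat s_i=\sum_{j\in I}\lambda_{ij}\varphi_j(g),\qquad\delta_i(t)=\ln\big(\hat s_i/s_i(t)\big).$$

Since $cx(t)-z^*\le g$, we have $\delta_i\ge0$. Let $\bar x$ be the average of $n$ points attaining the values $\varphi_j(g)$. Then $s(\bar x)\ge\hat s/n$, and the optimality of $x(t)$ gives $\sum_iw_i\ln(s_i(\bar x)/s_i(t))\le e^tg$. Consequently,

$$\sum_iw_i\delta_i(t)\le2m(1+\ln n).\tag{6}$$

Fewer than $V$ times make $g$ the value at a vertex. At most $2V$ of the intervals contain such a time. On these we take $\sigma^\nu=0$, and each contributes at most $2m$ by (3). The other intervals form at most $V$ runs.

On one run $[t_a,t_b]$ we have $\hat s_i=\alpha_i+\beta_ig$ with $\alpha_i,\beta_i\ge0$. The function $\theta_i=\beta_ig/(\alpha_i+\beta_ig)$ is a decreasing logistic function of $t$, or is constantly $0$ or $1$. Moreover $\delta_i'=u_i-\theta_i$. Set $\sigma_i^\nu=1$ if $\theta_i\ge1/2$ at the left end of $J_\nu$, and $\sigma_i^\nu=0$ otherwise. This choice does not involve $w$.

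Viewed as a function of time, $\sigma_i$ equals $1$ up to some $t_i\in[t_a,t_b]$ and $0$ afterwards. Also $\int|\theta_i-\sigma_i|\,dt\le3$. Hence

$$\int_{t_a}^{t_b}(1-2\sigma_i)(u_i-\sigma_i)\,dt=\delta_i(t_a)+\delta_i(t_b)-2\delta_i(t_i)+\int_{t_a}^{t_b}|\theta_i-\sigma_i|\,dt\le\delta_i(t_a)+\delta_i(t_b)+3.$$

By (3) and (6), the run contributes at most $2m(5+2\ln n)$. Adding the contributions proves the lemma. ■

## 5 The Radius of Regularity

Throughout this section $\omega=1$ on $I$, $J$ is a closed unit interval, $\sigma$ is a pattern, and

$$E=3+\int_J\|u-\sigma\|_\omega^2\,dt.$$

The bounds below depend on the redundant inequalities only through $E$.

**Lemma 5.1** *For $t,t'\in J$, all coordinates of $s(t')/s(t)$ are at most $12E$. Furthermore, $\|u-\sigma\|_\omega\le CE^{3/2}$ throughout $J$.*

**Proof:** Put $q=s(t')/s(t)$, $\tau=e^{t-t'}$, and $\pi_i=q_i\tau^{-\sigma_i}$. First let $t<t'$, and set $v_i=\pi_i^{1-2\sigma_i}$, which is $q_i$ or $\tau/q_i$. Differences of feasible slacks are orthogonal to differences of feasible multipliers. This gives $\sum_i\omega_i(q_i-1)(\tau/q_i-1)=0$, or equivalently

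$$\sum_i\omega_i(v_i+\tau/v_i-1-\tau)=0.$$

By (3), $-\sum_i\omega_i\ln v_i=\int_t^{t'}\|u-\sigma\|_\omega^2\le E$. Therefore

$$\sum_i\omega_i\big[(v_i-1-\ln v_i)+\tau(1/v_i-1+\ln v_i)\big]=-(1-\tau)\sum_i\omega_i\ln v_i\le E.$$

Both expressions in parentheses on the left are nonnegative, and $\tau\ge1/3$. Hence

$$\sum_i\omega_i(\pi_i+1/\pi_i-2)\le3E.\tag{7}$$

This inequality is symmetric in $t$ and $t'$. For $j\in I$ it gives $\pi_j^{\pm1}\le4E$, so $q_j^{\pm1}\le12E$. By Lemma 2.1 the last bound holds for every coordinate. Thus $\pi_i^{\pm1}\le36E$ for all $i$, and (7) yields $\|\pi^{\pm1}-\mathbf 1\|_\omega\le CE$.

Now choose $t$ so that $r=u(t)-\sigma$ has $\|r\|_\omega^2\le E$, and let $t'\in J$ be arbitrary. Let $W'$ and $\Pi'$ be taken at $t'$. Then $u(t)/q\in W'$, and $(\mathbf 1-u(t))q$ is orthogonal to $W'$. So

$$\|(\mathrm{Id}-\Pi')\sigma\|_\omega\le\|\tau u(t)/q-\sigma\|_\omega,\qquad\|\Pi'(\mathbf 1-\sigma)\|_\omega\le\|(\mathbf 1-u(t))q-(\mathbf 1-\sigma)\|_\omega.$$

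Coordinate $i$ of either vector on the right has modulus at most $CE|r_i|+|\pi_i-1|+|1/\pi_i-1|$. Both norms are therefore at most $CE^{3/2}$, and so is $\|u(t')-\sigma\|_\omega$. ■

We use two classical facts.

- *Bézout's inequality* [7]. If $d$ complex polynomials have degree at most $N_0$, the degrees of the irreducible components of their common zero set sum to at most $N_0^d$.
- *A consequence of Schottky's theorem* [3, Ch. XII]. There is an absolute $a_0\in(0,1/100]$ such that every holomorphic function on the unit disc that omits $\pm1$ and has $|f(0)|\le1/2$ satisfies $|f|\le1$ on the concentric disc of radius $a_0$.

**Theorem 5.1** *There is a $1$-Lipschitz function $R:J\to(0,1/20]$ such that the $\omega$-path is $R(t)$-regular at every $t\in J$, and*

$$\int_J\frac{dt}{R(t)}\le(n\ln E)^{Cd}.$$

**Proof:** We first obtain a small radius everywhere, and then a large radius away from few exceptional times.

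*A small radius.* Take $t$ as the base time and let $z=(\tau-1)r\in A_\tau$. By (2), $\|r\|_\infty\le2+\|r\|_\omega$. Also $\|T^\infty z-z\|_\omega\le\|z\|_\omega/2$ when $z\in\mathcal D$. Lemmas 3.1 and 5.1 then show that the path is $E^{-3/2}/C$-regular at $t$.

*Classes of times.* Put $\varepsilon=1/(1000d)$. For each $t\in J$ choose $d$ indices $H\subset I$ that maximize the absolute determinant of the rows $B_j/s_j(t)$, $j\in H$. Cramer's rule and (2) give, at time $t$,

$$\|v\|_\infty\le d\max_{j\in H}|v_j|\quad\text{for }v\in W.\tag{8}$$

Place two times in the same class if they have the same $H$, the same $\lfloor t/\varepsilon\rfloor$, and the same $\lfloor\varepsilon^{-1}\ln s_j(t)\rfloor$ for all $j\in H$. By Lemma 5.1 there are at most $(n\ln E)^{Cd}$ classes.

Fix a class and a base time $t^\circ$ in it. Use $\xi=(\eta_j)_{j\in H}$ as coordinates on $W$. A time $t$ of the class corresponds to $\tau_t=e^{t^\circ-t}$ with $|\tau_t-1|\le2\varepsilon$. Its point on the path gives a fixed point of $T^\infty$ with $\|\xi\|_\infty\le2\varepsilon$, and hence $\|z\|_\infty\le4d\varepsilon$.

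By Lemma 5.1 we may choose an integer $D\le C\ln(dE)$ with $2\cdot9^{-D}\|r\|_\omega\le\varepsilon$. By parts 1 and 3 of Lemma 3.1, a fixed point in $\mathcal D$ of either $T^D$ or $T^\infty$ is moved at most $\varepsilon$ by the other map. In particular, $T^D$ has a fixed point at $\tau_t$ with $\|\xi\|_\infty\le6\varepsilon$.

*An algebraic curve.* The $H$-coordinates of $\tau^D(z-T^Dz)=0$ are $d$ polynomial equations in $(\tau,\xi)$ of degree at most $2D+1$. Near each fixed point just found, their solution set is the graph of a holomorphic function of $\tau$. Let $X$ be the union of the irreducible components through these points. Each is a curve on which $\tau$ is not constant, and their degrees sum to at most $N=(2D+1)^d$.

For $j\in H$, the closure of the projection of $X$ to the $(\tau,\xi_j)$-plane is the zero set of a squarefree polynomial $Q_j$. Its degree is at most $N$, and none of its factors depends on $\tau$ alone. Choose $\varepsilon_1\in[12\varepsilon,24\varepsilon]$ so that no $Q_j(\tau,\pm\varepsilon_1)$ vanishes identically. Let $Z\subset\mathbb C$ consist of the zeros of these polynomials and of the resultants of $Q_j$ and $\partial Q_j/\partial\xi_j$ with respect to $\xi_j$. Then $|Z|\le4dN^2$.

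Suppose $\rho=\min\{1,\operatorname{dist}(\tau_t,Z)\}$ is positive. On the disc $|\tau-\tau_t|<\rho$, each $Q_j(\tau,\cdot)$ has constant degree and simple roots. So the local solution $\xi_j(\tau)$ continues holomorphically to this disc, and it omits $\pm\varepsilon_1$. By the identity theorem the continuation still solves the polynomial system.

Schottky's theorem gives $\|\xi\|_\infty\le\varepsilon_1$ for $|\tau-\tau_t|<a_0\rho$. On this smaller disc $|\tau-1|\le0.012$, and (8) gives $\|\eta\|_\infty\le0.024$. Hence $\|z\|_\infty\le1/20$. By Lemma 3.1, $T^\infty$ has a holomorphic fixed point there with $\|\eta\|_\infty\le0.028$, and it continues the path. Moving the base time from $t^\circ$ to $t$ shows that the path is $a_0\rho/2$-regular at $t$.

*Conclusion.* For each class and each $\zeta\in Z$, let $\tau$ be the point of $[1/2,2]$ nearest to $\zeta$, and record the time $t^\circ-\ln\tau$. The set $Z^*$ of all recorded times has at most $(n\ln E)^{Cd}$ elements. For every $t$ and the set $Z$ of its class, $\operatorname{dist}(\tau_t,Z)\ge\operatorname{dist}(t,Z^*)/2$. We may therefore take

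$$R(t)=C^{-1}\min\{1,\ \operatorname{dist}(t,Z^*)+E^{-3/2}\}.$$

The integral of $1/R$ over $J$ is at most $C(1+|Z^*|\ln E)$. ■

The norm $\max_{j\in I}|B_jh|/s_j(x)$ on tangent vectors depends only on $\mathcal P$. It is within a factor of two of the norm that defines Hilbert's metric. By (2), the speed of the central path in this norm is $\|u\|_\infty$.

**Corollary 5.1.1** *For every representation with $m$ inequalities, the central path has length at most $(n\ln m)^{Cd}$ in this norm over any unit interval of time.*

**Proof:** Take $\omega=\mathbf 1$ and $\sigma=0$, so that $E\le m+3$ by (3). Cauchy's estimate gives $\|u(t)\|_\infty\le1/R(t)$. ■

## 6 Upper Bounds on the Price of Redundancy

Theorem 5.1 alone gives the right exponent of $m$, up to logarithms. To remove them, we split the path into pieces along the repelling path. A piece with a small radius will have a small Euclidean norm. The following lemma converts such a splitting into a step length. We write $\theta=1/(2p+2)$.

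**Lemma 6.1** *Suppose that, for an iterate in $\mathcal N(1/4)$ and $\tau$ near $1$,*

$$\ln(\mathbf 1+\eta)=\sigma\ln\tau+\sum_\nu f_\nu,$$

*where the sum is finite and nonempty. Suppose each $f_\nu$ vanishes at $\tau=1$ and is holomorphic for $|\tau-1|<\rho_\nu\le1$. Suppose also that on this disc $\|f_\nu\|_\infty\le1$ and $\|f_\nu\|_2^2\le M_\nu$, where $M_\nu\ge1$. Put $\Phi=\sum_\nu M_\nu^\theta/\rho_\nu$. Then the order-$p$ predictor increases $t$ by at least $1/(C_p\Phi)$.*

**Proof:** Let $f=\sum_\nu f_\nu$, with Taylor coefficients $f^{[j]}$ at $\tau=1$. Put $\gamma_i=\max_{1\le j\le p}|f_i^{[j]}|^{1/j}$.

Let $a\in\{2p,2p+2\}$ and $1\le j\le p$. Since $a/j\ge2$, the hypotheses give $\|f_\nu\|_{a/j}\le M_\nu^{j/a}$. By Cauchy's estimate,

$$\|f^{[j]}\|_{a/j}\le\Big(\sum_\nu M_\nu^{1/a}/\rho_\nu\Big)^j,\qquad\text{so}\qquad\sum_i\gamma_i^a\le p\Big(\sum_\nu M_\nu^{1/a}/\rho_\nu\Big)^a.$$

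Because $M_\nu^{1/(2p)}/\rho_\nu\le(M_\nu^\theta/\rho_\nu)^{(p+1)/p}$, both values of $a$ yield

$$\sum_i\gamma_i^a\le p\,\Phi^{2p+2}.\tag{9}$$

In particular $\gamma_i\le2\Phi$.

Put $h=\tau-1$. In coordinate $i$, one of $1+\eta_i$ and $\tau/(1+\eta_i)$ is $e^{\pm f_i}$, and the other is $(1+h)e^{\mp f_i}$. For $1\le j\le p$, their coefficients of order $j$ are at most $C_p\gamma_i^j$ and $C_p(\gamma_i^j+\gamma_i^{j-1})$ in modulus, respectively.

The product of the two functions is $\tau$. So $\operatorname{err}_i$ consists of the products of coefficients whose orders are between $1$ and $p$ and sum to more than $p$. For $|h|\le1/(2\Phi)$ this gives

$$|\operatorname{err}_i|\le C_p|h|^{p+1}(\gamma_i^p+\gamma_i^{p+1}).$$

By (9), $\|\operatorname{err}\|_2\le C_p(|h|\Phi)^{p+1}$, and (4) completes the proof. ■

We can now prove the main result.

**Theorem 6.1** *Let $\mathcal P$ have dimension $d$ and $n$ facets, and let $p\ge1$ and $L\ge1$. For every representation with $m$ inequalities, every objective, and every starting point in $\mathcal N(1/4)$, the order-$p$ method reduces the duality gap by the factor $e^L$ within*

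$$n^{C_pd}\,L\,(1+m/L)^{1/(2p+2)}$$

*iterations. In particular, the Mizuno–Todd–Ye method needs at most $n^{Cd}(m^{1/4}L^{3/4}+L)$ iterations.*

**Proof:** We may assume that $L$ is an integer. Let $\Gamma$ denote any quantity bounded by $n^{C_pd}$. Divide the time interval into unit intervals $J_\nu$, with the patterns $\sigma^\nu$ of Lemma 4.1.

Let $\mathcal K$ be the set of powers $1,\lambda,\lambda^2,\dots$ of $\lambda=1+1/(4\sqrt n)$ that do not exceed $\max\{1,m/(nL)\}$. Let $K$ be its largest element. Then $m/L\le2nK$, and each $w^k$ with $k\in\mathcal K$ has total weight at most $2m$.

For $k\in\mathcal K$, apply Section 5 on $J_\nu$ to the weights $w^k/k$, the objective $c/k$, and the pattern $\sigma^\nu$. Call the resulting quantities $E_{\nu k}$ and $R_k(t)$. Lemma 4.1 gives

$$\sum_\nu E_{\nu k}\le3L+\Gamma m/k\le\Gamma LK/k.\tag{10}$$

Since $\ln E\le E^x/x$ for all $x>0$, and $d<n$, Theorem 5.1 gives

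$$\int_{J_\nu}\frac{dt}{R_k}\le\Gamma E_{\nu k}^{\theta/2}.\tag{11}$$

Consider an iterate at a time $t\in J_\nu$, and write $\sigma=\sigma^\nu$. Let $\eta$ belong to the weighted path through the iterate, and let $\eta^k$ belong to the $w^k$-path, all with base time $t$. Put $\Lambda=\ln(\mathbf 1+\eta)$ and $\Lambda^k=\ln(\mathbf 1+\eta^k)$. Then

$$\Lambda=\sigma\ln\tau+(\Lambda-\Lambda^1)+\sum_{k\in\mathcal K,\,k<K}(\Lambda^k-\Lambda^{\lambda k})+(\Lambda^K-\sigma\ln\tau).$$

Each term in parentheses meets the hypotheses of Lemma 6.1.

- For the first, Lemma 3.2 with $\omega=\mathbf 1$ gives $\rho=a_1R_1(t)$ and $M=1$.
- For the term indexed by $k$, Lemma 3.2 applies with $\omega=w^k/k$ and $\omega'=w^{\lambda k}/k$. Since $\|v\|_2^2\le k\|v\|_\omega^2$, it gives $\rho=a_1R_k(t)$ and $M=k$.
- For the last, let $z=\eta^K+(1-\tau)\sigma$. On the disc of radius $\rho=R_K(t)$, this is a fixed point of $T^\infty$ in $\mathcal D$. The coordinates of the term are $\ln(1+z_i)$ or $\ln(1+z_i/\tau)$, so they have modulus at most $2|z_i|$. Lemmas 3.1 and 5.1 give $M=CKE_{\nu K}^3$.

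The iteration therefore advances time by at least $1/(C_p\Phi(t))$, where

$$\Phi=\frac1{a_1R_1}+\sum_{k\in\mathcal K,\,k<K}\frac{k^\theta}{a_1R_k}+\frac{(CKE_{\nu K}^3)^\theta}{R_K}.$$

On $J_\nu$ the numerators are constants that are at least $1$, and the denominators are $1$-Lipschitz. Hence $|\Phi'|\le\Phi^2$ almost everywhere, so $1/\Phi$ is $1$-Lipschitz. It follows that at most $1+C_p\int_{J_\nu}\Phi\,dt$ iterations begin in $J_\nu$.

It remains to integrate. By (10), (11) and Jensen's inequality, the integral of $1/R_k$ over all $L$ intervals is at most $\Gamma L(K/k)^{\theta/2}$. The first two parts of $\Phi$ thus contribute at most

$$\Gamma LK^{\theta/2}\sum_{k\in\mathcal K}k^{\theta/2}\le\Gamma LK^\theta.$$

The last part contributes at most $\Gamma K^\theta\sum_\nu E_{\nu K}^{7\theta/2}$. Since $7\theta/2<1$, (10) bounds this by $\Gamma LK^\theta$ as well. Finally, $K\le1+m/L$. ■

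The same argument bounds the curvature integral of Sonnevend, Stoer and Zhao [16].

**Corollary 6.1.1** *Over any time interval of length $L\ge1$, the central path satisfies*

$$\int\|u(\mathbf 1-u)\|_2^{1/2}\,dt\le n^{Cd}(m^{1/4}L^{3/4}+L).$$

**Proof:** For $p=1$ and a central pair, $\operatorname{err}=h^2u(\mathbf 1-u)$. The proof of Lemma 6.1 bounds the integrand by $C\Phi$. ■

The polytope need not be fixed for Theorem 6.1 to be useful. For bounded $L$, it gives $m^{1/4+o(1)}$ Mizuno–Todd–Ye iterations whenever $d\ln n=o(\ln m)$. For example, let $d$ be fixed, $b=\mathbf 1$, and the rows of $B$ be independent standard Gaussian vectors. Their convex hull has $O((\ln m)^{(d-1)/2})$ vertices on average [14]. By polarity and Markov's inequality, the condition holds with probability tending to one.

Our last upper bound has absolute constants, so the order may grow with $m$.

**Theorem 6.2** *Under the hypotheses of Theorem 6.1, the order-$p$ method needs at most $(n\ln m)^{Cd}\,m^{1/(2p+2)}L$ iterations. For $p=\lceil\ln m\rceil$ it needs at most $(n\ln m)^{Cd}L$.*

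**Proof:** On each unit interval apply Theorem 5.1 with $\omega=\mathbf 1$ and $\sigma=0$, so $E\le m+3$. By Lemma 3.2, the functions $\mathbf 1+\eta$ and $\tau/(\mathbf 1+\eta)$ of an iterate are holomorphic for $|\tau-1|<a_1R(t)$, with coordinates bounded by $2$.

Let $\chi=m^{-\theta}/20$ and $|\tau-1|\le\chi a_1R(t)$. Each truncation error is at most $4\chi^{p+1}$ in every coordinate. Hence $\|\operatorname{err}\|_2\le20\sqrt m\,\chi^{p+1}\le1/10$. By (4), the iteration advances time by at least $\chi a_1R(t)$. Since $R$ is $1$-Lipschitz, at most $1+Cm^\theta\int dt/R$ iterations begin in the unit interval. ■

## 7 Lower Bounds from Redundant Objective Cuts

Theorem 6.1 is attained on every polytope. It suffices to add inequalities parallel to the objective, placed beyond the optimal face at geometrically decreasing distances. By an *arc of degree $p$* we mean a curve of primal-dual pairs that is a polynomial of degree at most $p$ in its parameter $\mu$.

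**Theorem 7.1** *Let $\mathcal P$ have $n$ facets, let $cx$ be nonconstant on $\mathcal P$, and let $p\ge1$, $L\ge1$ and $m\ge C_pn^2L$. There are a representation of $\mathcal P$ with $m$ inequalities and a number $\mu_0>0$ with the following property. Any family of arcs of degree $p$ in $\mathcal N(1/2)$ whose parameters cover $[e^{-L}\mu_0,\mu_0]$ has at least*

$$C_p^{-1}L\,(m/L)^{1/(2p+2)}$$

*members. In particular, the order-$p$ method needs this many iterations when started at parameter $\mu_0$.*

**Proof:** Write $g=cx-z^*$, and let $G$ be its maximum on $\mathcal P$. Put $\ell=\lceil A_pL\rceil$ for a large constant $A_p$, and let $k=\lfloor(m-n)/\ell\rfloor$. By the hypothesis on $m$, we may assume that $k\ge m/(4\ell)$, that $k\ge n^2$, and that $k$ exceeds any given constant depending on $p$.

To the $n$ facet inequalities add, for $l=1,\dots,\ell$, a block of $k$ copies of

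$$g+\alpha_l\ge0,\qquad\alpha_l=2^{-l}G.$$

Fill any remaining rows with $0\le1$. Set $\mu_0=2^{-p-4}G/m$. If $A_p$ is large enough, every $\mu$ in the window $[e^{-L}\mu_0,\mu_0]$ satisfies $k\mu\ge16\alpha_\ell$.

*Locating the multipliers.* Take a pair in $\mathcal N(1/2)$ with parameter $\mu$ in the window. Then $g\le m\mu\le G/32$. By the Cauchy–Schwarz inequality, the average multiplier in block $l$ is

$$\bar y_l=\frac{\mu(1+\delta_l)}{g+\alpha_l},\qquad|\delta_l|\le\frac1{2\sqrt k}.$$

Put $Y=k\sum_l\bar y_l$ and $f(g)=\sum_l1/(g+\alpha_l)$. Dual feasibility reads $\sum_{j\in I}y_jB_j=(Y-1)c$. For any $\bar x\in\mathcal P$ it implies

$$(Y-1)\,c(\bar x-x)=\sum_{j\in I}y_j\big(s_j(x)-s_j(\bar x)\big)\le\tfrac32n\mu.$$

Taking $\bar x$ to be a minimizer and then a maximizer of the objective gives $|Y-1|\le\frac32n\mu/g$ and $Y\le2$. The latter implies $k\mu f(g)\le4$. Since $k\mu f(\alpha_\ell)\ge8$, we have $g>\alpha_\ell$. Then $gf(g)\ge1/2$, so $\mu/g\le8/k$ and $|Y-1|\le12/\sqrt k$. Thus

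$$k\mu f(g)=1+O(k^{-1/2}).$$

For $g\ge\alpha_\ell$, put $\vartheta_l=g/(g+\alpha_l)$. At least one $\vartheta_l$ is at least $1/2$, and those below $1/2$ sum to at most $2$. Hence

$$-\frac{gf'(g)}{f(g)}=\frac{\sum_l\vartheta_l^2}{\sum_l\vartheta_l}\in\Big[\frac1{10},1\Big].\tag{12}$$

Define $g_*(\mu)$ by $k\mu f(g_*)=1$. In the window, $\alpha_\ell\le g_*\le k\ell\mu\le2^{-p-4}G$. By (12), $g=g_*(\mu)(1+O(k^{-1/2}))$, and so

$$\bar y_l=\frac{\mu}{g_*(\mu)+\alpha_l}\big(1+O(k^{-1/2})\big).\tag{13}$$

*No arc is long.* Suppose one arc covers $[(1-h)\mu_1,\mu_1]$ within the window. Put $g_1=g_*(\mu_1)$ and $\gamma(\tau)=g_*(\mu_1\tau)/g_1$, and evaluate the $\vartheta_l$ at $g_1$. Then $\gamma$ solves $F(\gamma)=1/\tau$, where $F(\gamma)=f(g_1\gamma)/f(g_1)$.

The function $F$ is a convex combination of the functions $1/(1+\vartheta_l(\gamma-1))$. So it is holomorphic and bounded by $2$ for $|\gamma-1|\le1/2$. Moreover, $F'(1)\in[-1,-1/10]$ by (12). The inverse function theorem shows that $\gamma$ is holomorphic, with $|\gamma-1|\le1/2$, on a disc about $\tau=1$ whose radius is an absolute constant. Also $\gamma'(1)\ge1$.

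On this disc the functions

$$\Psi_\vartheta(\tau)=\frac{\tau}{1+\vartheta(\gamma(\tau)-1)},\qquad0\le\vartheta\le1,$$

are uniformly bounded. By (13), a constant multiple of $\bar y_l$ approximates $\Psi_{\vartheta_l}$ within $O(k^{-1/2})$ on $[1-h,1]$. That multiple is a polynomial of degree at most $p$ in $\tau$.

Let $a(\vartheta)$ be the coefficient of $(\tau-1)^{p+1}$ in $\Psi_\vartheta$. It is a polynomial of degree $p+1$ in $\vartheta$, with leading coefficient $(-\gamma'(1))^{p+1}$. Our bounds on $g_1$ provide $p+2$ blocks with $\alpha_l/g_1=2^j\varkappa$ for $j=0,\dots,p+1$ and some $\varkappa\in[1,2)$. Their values $\vartheta_l$ are separated by at least $1/C_p$. Lagrange interpolation therefore gives one of these blocks with $|a(\vartheta_l)|\ge1/C_p$.

For that block, take the finite difference of order $p+1$ at equally spaced points of $[1-h,1]$. It annihilates the approximating polynomial, so for small $h$,

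$$h^{p+1}\le C_p\big(h^{p+2}+k^{-1/2}\big).$$

This fails for $h=A_p'k^{-1/(2p+2)}$ when $A_p'$ is a large constant and $k$ is large in terms of $p$. Each arc thus covers at most $2A_p'k^{-1/(2p+2)}$ units of time in the window. Since $k\ge m/(4\ell)$, the bound follows. The last assertion holds because the predictor arcs lie in $\mathcal N(1/2)$ and the correctors preserve $\mu$. ■

For $p=1$, Theorem 7.1 covers every method that moves along line segments in $\mathcal N(1/2)$, including those of [1, 4]. Together with Theorem 6.1, it gives the order $L(m/L)^{1/(2p+2)}$ stated in the introduction.

## 8 Avenues for Further Research

1. The redundant Klee–Minty cubes [6, 13] show that the bounds must depend on the polytope. We do not know whether $n^{O(d)}$ can be replaced by $2^{O(n)}$. If it can, the exponent $1/4$ persists for all $n=o(\ln m)$.

2. We prove no lower bound to match Corollary 5.1.1. What is the correct power of $\ln m$ for the length of the central path in a fixed polytope?

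3. Our results concern the Euclidean neighborhood. The price of redundancy for long-step methods in wide neighborhoods remains open, because their iterates can lie on weighted paths far from the central one.

4. Lemma 2.1 has an analogue for linear inequalities that are valid on a spectrahedron, but the count of classes in Theorem 5.1 uses the facets. It would be interesting to know which exponent replaces $1/4$ when the boundary is curved.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. *SIAM Journal on Computing*, 2025. arXiv:2206.08810.

[2] R. J. Caron, H. J. Greenberg, and A. G. Holder. Analytic centers and repelling inequalities. *European Journal of Operational Research*, 143:268–290, 2002. Section numbers refer to the report of June 11, 1999.

[3] J. B. Conway. *Functions of One Complex Variable I*, second edition. Springer, New York, 1978.

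[4] D. Dadush, H. Ma, B. Natura, and L. A. Végh. Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. 2026.

[5] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optimization Methods and Software*, 21:851–865, 2006.

[6] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[7] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277, 1983.

[8] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[9] Y. T. Lee and A. Sidford. Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033, 2019.

[10] S. Mizuno, M. J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, 18:964–981, 1993.

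[11] R. D. C. Monteiro, I. Adler, and M. G. C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Mathematics of Operations Research*, 15:191–214, 1990.

[12] R. D. C. Monteiro and T. Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, 115:105–149, 2008.

[13] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University, 2014.

[14] H. Raynaud. Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. *Journal of Applied Probability*, 7:35–48, 1970.

[15] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40:59–93, 1988.

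[16] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, 52:527–553, 1991.

[17] Y. Yomdin. Analytic reparametrization of semi-algebraic sets. *Journal of Complexity*, 24:54–76, 2008.
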